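# A Harris bound for conditional mutual information and hierarchical models that approach it

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen recently found numerically that, at the noise threshold of a hierarchical model with $N$ spins, the conditional mutual information (CMI) of two distant spins decays as $N^{-\alpha}$ with $\alpha\simeq1.5$. We determine how small such an exponent can be. Consider any quantum state of qudits exposed to independent reset noise of fixed strength, a class that includes depolarizing noise, erasure, and classical spin flips. We prove that the two-point CMI, averaged over pairs drawn from two extensive regions, is smaller than the CMI of the regions by a factor of $N$, up to logarithms. If the CMI of the regions is $O(N^\theta)$, then $\alpha\ge\max\{1-\theta,1/2\}$, and codes under erasure attain this value for every $\theta$. In particular, UV-finite CMI forces $\alpha\ge1$. For Chen's model we prove a sum rule that gives $\alpha=2-2/\nu$ whenever the height and width of the CMI peak scale with exponents $\alpha$ and $1/\nu$. Finally, we construct self-similar trees of pairwise independent spins whose averaged two-point CMI at the spin-flip threshold lies between $N^{-1-\epsilon}$ and $N^{-1}$, up to constants, for any $\epsilon>0$.

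## I. Introduction

A noise threshold can be critical even when no two spins are correlated. What becomes long-ranged there, and how long-ranged can it be? The first question is answered by the CMI $I(A:C|B)$, whose decay length diverges at mixed-state transitions [1]. This work addresses the second.

Our starting point is a pair of results of Chen [2]. The first is that a locally reversible renormalization group (RG) with fixed on-site dimension keeps the CMI of separated macroscopic regions bounded, or *UV-finite*. The second concerns the SSB–SWSSB tree, a classical relative of the Bell tree [3]. At its threshold, the CMI of two single spins given all the others is found numerically to decay with exponent $\alpha\simeq1.5$, in a critical window with exponent $\nu\simeq3.9$. Could a different tree make the decay much slower? Does UV-finiteness limit $\alpha$? Are the two exponents related?

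Strong subadditivity (SSA) says only that the two-point CMI is at most the CMI of the enclosing regions. Equality holds at the fixed point of strong-to-weak spontaneous symmetry breaking (SWSSB) [4], so in general nothing more is true. Very slow decay also occurs under heralded dephasing, where Ref. [5] finds an inverse power of a logarithm. For translation-invariant chains with the exterior of $ABC$ traced out, the CMI is a second difference of the interval entropy, and UV-finiteness forces an exponent of at least two [6]; see also Ref. [7]. That argument does not apply to a tree, and Chen's exponent is below two.

Coding theory suggests differentiating in the noise strength instead of the length. For classical variables, the second derivative of the entropy measures conditional pair correlations [8,9]. Integrating it bounds these correlations on average over the noise strength [9,10], but such an average does not control a threshold. We need a bound at each noise strength that holds for quantum states and improves when the CMI of the regions is small. The guiding idea comes from the proof of the Harris bound by Chayes, Chayes, Fisher, and Spencer [11]: changing the density of independent defects by $N^{-1/2}$ is barely detectable.

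We obtain three results.

(a) After independent reset noise, the pair-averaged two-point CMI is at most the CMI of the regions divided by $\sqrt{N_AN_C}$, up to logarithms and a noise-dependent constant (Sec. II). Neither locality nor translation invariance is assumed. The resulting exponent is optimal for every growth rate of the CMI of the regions.

(b) For the SSB–SWSSB tree, the square root of the two-point CMI integrates to $\Theta(1/N)$ across the transition (Sec. III). This proves that the peak CMI decays only polynomially. If the exponents exist, it also gives $\alpha=2-2/\nu$, so that $\alpha\ge1$ becomes the Harris inequality $\nu\ge2$.

(c) There are trees with a single substitution rule and a sharp spin-flip threshold whose pair-averaged CMI comes arbitrarily close to $\alpha=1$ (Sec. IV). Thus Chen's example can be improved from about $1.5$ to any exponent above $1$, and to none below.

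Section V lists what remains open. The estimates for the code used in (c) are proved in the appendices.

## II. Noise and conditional mutual information

All Hilbert spaces are finite-dimensional, and logarithms are natural. The *reset channel* of strength $0<\gamma<1$ is

$$\mathcal N_\gamma(X)=(1-\gamma)X+\gamma\operatorname{Tr}(X)\,\tau ,$$

where $\tau$ is a fixed state. Depolarizing noise and erasure have this form. So does flipping a classical spin with probability $p$, with $\gamma=2p$.

Let $\sigma$ be obtained from an arbitrary state $\rho_{ABC}$ by applying $\mathcal N_\gamma$ to each of the $N_A$ sites of $A$ and the $N_C$ sites of $C$. The region $B$ may be empty, and any noise on it is absorbed into $\rho$. We write

$$K=I_\sigma(A:C|B),\qquad K_0=I_\rho(A:C|B),\qquad \Lambda=\log\dim\mathcal H_{ABC},$$

so that $K\le K_0\le\Lambda$. The quantity of interest is

$$\bar I=\frac1{N_AN_C}\sum_{i\in A,\ j\in C}I_\sigma\big(i:j\,\big|\,ABC\setminus\{i,j\}\big).$$

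The average is necessary, since one particular pair could share a noisy Bell state.

### A. Noise suppresses the two-point CMI by a volume factor

**Theorem 1.** For every $\rho$ and every $0<\gamma<1$,

$$\bar I\le\frac{1-\gamma}{2\gamma}\,\frac{K_0+5}{\sqrt{N_AN_C}} . \tag{1}$$

Moreover, there is an absolute constant $c$ such that, for every integer $\ell\ge2$,

$$\bar I\le\frac{c\,\ell^5\,(K+2^{-\ell}\Lambda)}{\gamma^2\sqrt{N_AN_C}} . \tag{2}$$

For $K>0$, the choice $\ell=2+\lceil\log_2(\Lambda/K)\rceil$ makes the numerator $O(K\log^5(2\Lambda/K))$.

*Proof.* We first bound $\bar I$ by a mixed derivative of the CMI with respect to the noise on $A$ and on $C$. We then bound this derivative in terms of $K_0$. Last, analytic continuation replaces $K_0$ by $K$.

Let $x\subseteq A$ and $y\subseteq C$ be the sets of reset sites, with laws $\mu$ and $\mu'$. Let $\rho_{xy}$ be the state after these resets. For real functions $f(x)$ and $g(y)$, put

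$$\sigma_{f,g}=\sum_{x,y}f(x)g(y)\mu(x)\mu'(y)\rho_{xy}.$$

Then $\sigma=\sigma_{1,1}$. We work on the support of $\sigma$, which contains the support of every $\rho_{xy}$.

Deform the laws smoothly to $\mu_z,\mu'_w$, with derivatives $f\mu$ and $g\mu'$ at the origin, where $f$ and $g$ have mean zero. Of the four entropies in the CMI, only $S(ABC)$ depends on both $z$ and $w$. The mixed derivative of the CMI at the origin is therefore the bilinear form

$$Q(f,g)=-\partial_z\partial_wS(ABC)=\operatorname{Tr}[\sigma_{f,g}\log\sigma]+\langle\sigma_{f,1},\sigma_{1,g}\rangle . \tag{3}$$

Here $\langle X,Y\rangle=\int_0^\infty\operatorname{Tr}[X(\sigma+u)^{-1}Y(\sigma+u)^{-1}]\,du$ is the Kubo–Mori inner product.

*Step 1: From pairs to a derivative.* Apply additional channels $\mathcal N_\varepsilon$ at $i\in A$ and $j\in C$, and set

$$D_{ij}=S(\mathcal N^i_\varepsilon\sigma)+S(\mathcal N^j_\varepsilon\sigma)-S(\sigma)-S(\mathcal N^i_\varepsilon\mathcal N^j_\varepsilon\sigma).$$

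Consider the flagged version of $\mathcal N^i_\varepsilon$, which also outputs a classical bit $F_i$ recording whether it reset the site. Dilate it to an isometry with environment $E_i$, and do the same at $j$. Isometric invariance and SSA give

$$D_{ij}=I(E_iF_i:E_jF_j|ABC)\ge I(E_i:E_j|F_iF_jABC).$$

The right side is $D_{ij}$ evaluated with the flagged channels. Expanding its entropies over the flag values shows that it equals $\varepsilon^2I_\sigma(i:j|ABC\setminus\{i,j\})$.

Now $\mathcal N_\varepsilon\mathcal N_\gamma=\mathcal N_{\gamma+(1-\gamma)\varepsilon}$. Allowing site-dependent strengths and letting $\varepsilon\to0$, we get

$$I_\sigma(i:j|ABC\setminus\{i,j\})\le-(1-\gamma)^2\,\partial_{\gamma_i}\partial_{\gamma_j}S(ABC).$$

Define $t(x)=(|x|-\gamma N_A)/\sqrt{N_A}$, and define $t'(y)$ likewise on $C$. Since $\partial_\gamma\log\mu=\sqrt{N_A}\,t/[\gamma(1-\gamma)]$, summing over pairs gives

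$$\bar I\le\frac{Q(t,t')}{\gamma^2\sqrt{N_AN_C}} . \tag{4}$$

*Step 2: Bounding the derivative.* We claim that, with the $L^2$ norms of $\mu$ and $\mu'$,

$$|Q(f,g)|\le\tfrac12(K_0+5)\,\|f\|\,\|g\| . \tag{5}$$

Normalize $\|f\|=\|g\|=1$. It suffices to bound $Q$ from above, since we may replace $f$ by $-f$.

By data processing, deforming $\mu$ to $\mu_z$ changes $\sigma$ by at most $D(\mu_z\|\mu)$ in relative entropy. At second order in $z$, this says $\langle\sigma_{f,1},\sigma_{f,1}\rangle\le\|f\|^2$. The same holds for $g$, so the last term of Eq. (3) is at most $1$.

For the other term, split $f$ into its positive and negative parts $f_\pm$. This gives $f\mu=a(\mu_+-\mu_-)$, where $\mu_\pm$ are probability laws and $a=\mathbb E|f|/2\le1/2$. Similarly, $g\mu'=a'(\mu'_+-\mu'_-)$. For signs $u,v$, let $\omega_{uv}$ be the mixture of the $\rho_{xy}$ with weights $\mu_u\mu'_v$. Then

$$\operatorname{Tr}[\sigma_{f,g}\log\sigma]=aa'\sum_{u,v=\pm}uv\,\big[I_{\omega_{uv}}(A:C|B)-D(\omega_{uv}\|\sigma)\big],$$

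because the entropies of $AB$, $BC$, and $B$ cancel in the signed sum.

Each $\omega_{uv}$ is obtained from $\rho$ by a channel on $A$ and a channel on $C$. Its CMI thus lies in $[0,K_0]$, and the CMI terms contribute at most $K_0/2$. For the remaining terms,

$$0\le D(\omega_{uv}\|\sigma)\le D(\mu_u\|\mu)+D(\mu'_v\|\mu').$$

Jensen's inequality and $\|f_+\|^2+\|f_-\|^2=1$ give

$$a\sum_\pm D(\mu_\pm\|\mu)\le a\sum_\pm\log\frac{\|f_\pm\|^2}{a^2}\le2a\log\frac1{2a^2}\le\frac{2\sqrt2}{e}.$$

The same bound holds on $C$. Since $a,a'\le1/2$, the relative entropies contribute at most $2\sqrt2/e<3/2$. This proves Eq. (5). Equation (1) follows from $\|t\|^2=\|t'\|^2=\gamma(1-\gamma)$.

*Step 3: Replacing $K_0$ by $K$.* Let $\tilde t$ be $t$ clipped to $[-\sqrt\ell,\sqrt\ell]$. Define weights, normalized to sum to one, by

$$\mu_z\propto\mu\,e^{zt/(8\sqrt\ell)},\qquad\tilde\mu_z\propto\mu\,e^{z\tilde t/(8\sqrt\ell)},$$

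and similarly on $C$. Let $F(z,w)$ be the CMI of the mixture with weights $\tilde\mu_z\tilde\mu'_w$.

First take $z,w\in[0,1]$. The unclipped law $\mu_z$ describes independent resets of strength at least $\gamma$. The unclipped mixture therefore has CMI at most $K$.

Hoeffding's bounds are $\mathbb Ee^{\lambda t}\le e^{\lambda^2/8}$ and $\mu(|t|>u)\le2e^{-2u^2}$. They imply that both $\mu_z$ and $\tilde\mu_z$ give probability at most $2e^{-\ell}$ to the event $|t|>\sqrt\ell$. For $\mu_z$, this uses Cauchy–Schwarz and $\mathbb Ee^{\lambda t}\ge1$. Off this event the two laws are proportional, so their total variation distance is at most $2e^{-\ell}$.

States at trace distance $\delta$ have entropies differing by at most $\delta\Lambda+h_2(\delta)$, where $h_2$ is the binary entropy [12]. Hence

$$0\le F(z,w)\le K+O(2^{-\ell}\Lambda)\qquad\text{for }z,w\in[0,1]. \tag{6}$$

Next take complex $|z|,|w|\le1$. Each weight $\tilde\mu_z(x)\tilde\mu'_w(y)$ is nonzero and has argument in $[-1/2,1/2]$. The moduli of the weights sum to at most $e^{1/2}/\cos^2(1/8)<2$.

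Any marginal $X$ of the mixture thus has positive definite Hermitian part on the support of the corresponding marginal of $\sigma$. Its eigenvalues there lie in the open right half-plane, and their moduli sum to at most $\|X\|_1\le2$. It follows that $-\operatorname{Tr}X\log X$ is holomorphic in $(z,w)$ and is $O(\Lambda)$. The same is true of $F$.

By Cauchy's estimate, all Taylor coefficients of $F$ are $O(\Lambda)$. Truncating at degree $\ell$ in each variable changes $F$ by $O(2^{-\ell}\Lambda)$ on $[0,1/2]^2$. Markov's inequality states that a polynomial of degree $\ell$ satisfies $\max|P'|\le4\ell^2\max|P|$ on $[0,1/2]$ [13]. Applying it in each variable and using Eq. (6), we find

$$\big|Q(\tilde t-\mathbb E\tilde t,\ \tilde t'-\mathbb E\tilde t')\big|=64\ell\,|\partial_z\partial_wF(0,0)|=O\big(\ell^5(K+2^{-\ell}\Lambda)\big).$$

Finally,

$$\|t-(\tilde t-\mathbb E\tilde t)\|^2\le\|t-\tilde t\|^2\le\int_0^\infty4u\,e^{-2\ell-2u^2}du=e^{-2\ell}.$$

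By Eq. (5) and $K_0\le\Lambda$, removing the clipping changes $Q$ by $O(e^{-\ell}\Lambda)$. Equation (4) now gives Eq. (2). ∎

### B. Combining with UV-finiteness

**Corollary.** Fix $\gamma$. Let $ABC$ consist of $N$ sites of fixed dimension $d_*$, with $N_A,N_C=\Theta(N)$. If $K=O(N^\theta)$ for a real number $\theta$, then

$$\bar I=O\big(\min\{N^{\theta-1}\log^5N,\ N^{-1/2}\}\big).$$

Hence $\bar I=N^{-\alpha+o(1)}$ requires

$$\alpha\ge\max\{1-\theta,\ 1/2\}. \tag{7}$$

*Proof.* For the first bound, take $\ell$ to be a large multiple of $\log N$ in Eq. (2). For the second, apply Eq. (1) with $C$ reduced to one site $j$ and its other sites moved into $B$. Then $K_0\le2\log d_*$, and we average over $j$. ∎

Chen's theorem [2] gives $K=O(1)$ whenever the state admits an ideal (locally reversible) RG with fixed on-site dimension. It applies to tripartitions of fixed shape with $\operatorname{dist}(A,C)$ proportional to their linear size $L$. A noisy state with such an RG in $d$ dimensions therefore has $\bar I=O(L^{-d}\log^5L)$.

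The bound $N^{-1/2}$ needs no assumption on $K$. For example, the logarithmic decay in Ref. [5] cannot survive additional depolarizing noise of any fixed strength.

### C. Codes that attain the bound

**Theorem 2.** For every erasure probability $0<\gamma<1$ and every $\theta\le1/2$, there are classical states of bits, with $N_A=N_B=N_C=N/3$, such that after erasure noise on all sites

$$K=O(N^\theta),\qquad\bar I=\Omega(N^{\theta-1}).$$

The case $\theta=1/2$ also covers larger $\theta$, so Eq. (7) is always optimal.

*Proof.* Write $n=N/3$, and first let $0\le\theta\le1/2$. Put $k=\lfloor n^\theta\rfloor$ and $r=\lfloor(1-\gamma)n\rfloor$. Draw independent uniform vectors $s\in\mathbb F_2^k$ and $z_A,z_C\in\mathbb F_2^r$. Site $i\in A$ carries $X_i=u_i\cdot(s,z_A)$, site $j\in C$ carries $X_j=u_j\cdot(s,z_C)$, and $B$ is in a fixed configuration. The two sides are independent given $s$, so $K\le k\log2$.

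Choose the vectors $u_i$ independently and uniformly. The CMI of a pair $i,j$ equals $(1-\gamma)^2\,\mathbb E_RI(X_i:X_j|X_R)$, where $R$ is the set of other unerased sites of $AC$. Consider the event that $R$ has $r+a$ sites in $A$ and $r+k-1-a$ sites in $C$, for some $0\le a<k$. Since $k\le\sqrt n$, Stirling's formula shows that this event has probability $\Omega(k/n)$.

Fix such an $R$. With probability bounded below by an absolute constant, the following three things happen.

1. On each side, the $z$-parts of the first $r$ surviving vectors form a basis. Modulo these sites, every other site reports $v\cdot s$, where the vectors $v\in\mathbb F_2^k$ are independent and uniform.
2. The $k-1$ remaining surviving vectors $v$ are linearly independent.
3. Neither $v_i$ nor $v_j$ lies in their span.

Then $X_R$ leaves exactly one bit of $s$ undetermined, and each of $X_i,X_j$ reveals it. Thus $I(X_i:X_j|X_R)=\log2$. The mean of $\bar I$ over codes is $\Omega(k/n)$, so some code attains this bound.

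For $\theta<0$, let $B$ hold $n$ copies of a flag that is raised with probability $n^\theta$. If it is raised, use the code with $k=1$. Otherwise make $AC$ uniformly random. The flag survives except with probability $\gamma^n$. Both $K$ and $\bar I$ are therefore multiplied by $n^\theta$, up to $O(n\gamma^n)$. ∎

## III. Sum rule for the SSB–SWSSB tree

The SSB–SWSSB tree [2] starts from a root spin $+1$. Each spin $s$ is replaced by $(s_L,s_L,s_L,s_R,s_R,s_R)$, where $(s_L,s_R)$ is uniform subject to $s_Ls_R=s$. After $h$ steps, each of the $N=6^h$ leaves is flipped with probability $p$. The two halves share only the bit $\eta=s_L=s_R$ chosen in the first step. We begin with what follows from this structure alone.

### A. Two branches that share one bit

Take a subgroup of $\{\pm1\}^n$ and a nontrivial character $\chi$ on it. Draw a uniform sign $\eta$. Draw two words independently and uniformly from $\{\chi=\eta\}$, and place them on $A$ and $C$. Flip each spin with probability $0<p<1/2$ to obtain $Y_A,Y_C$. We call the result a *two-branch state*.

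Here $N=2n$, $B$ is empty, and $K_0=\log2$. Equation (1) gives

$$\bar I\le\frac{3}{pN}. \tag{8}$$

Three functions of $p$ describe how well one branch reveals $\eta$:

$$M=\mathbb E\operatorname{Var}(\eta|Y_A),\qquad Z=\sum_{y_A}\sqrt{P(y_A|+)P(y_A|-)},$$

$$J=\frac1n\sum_{i\in A}\mathbb E\big[\operatorname{Cov}(\eta,Y_i|Y_{A\setminus i})^2\big].$$

Both $M$ and $Z$ lie in $[0,1]$.

**Lemma 1.** With $v=4p(1-p)$, every two-branch state satisfies

$$\frac{J}{\sqrt2}\le\sqrt{\bar I}\le\frac{(1-2p)Z'(p)}{vn}, \tag{9}$$

$$4nJ\le(1-2p)M'(p)\le\frac{4nJ}{v^2}. \tag{10}$$

*Proof.* For $i\in A$ and a configuration $U$ of $A\setminus i$, write

$$P(U|\eta)=G\,e^{\eta\lambda},\qquad\mathbb E[Y_i|U,\eta]=\text{const}+\beta\eta,$$

where $G,\lambda,\beta$ depend on $i$ and $U$. Define a measure on the real line by

$$\omega=\frac1n\sum_{i,U}G\beta^2\,\delta_\lambda .$$

It is even, because multiplying by a word with $\chi=-1$ preserves $G$ and $\beta^2$ and reverses $\lambda$.

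Use primes for the corresponding quantities at $j\in C$. The pair $(U,U')$ has probability $GG'\cosh(\lambda+\lambda')$. Conditional independence given $\eta$ yields

$$\operatorname{Cov}(Y_i,Y_j|U,U')=\beta\beta'\operatorname{sech}^2(\lambda+\lambda').$$

Let $\Phi$ be the mean square of this covariance, averaged over $i$ and $j$. The preceding formulas and their one-branch analogues give

$$\Phi=\iint\operatorname{sech}^3(\lambda-\lambda')\,d\omega(\lambda)\,d\omega(\lambda'),\qquad J=\int\operatorname{sech}^3\lambda\,d\omega(\lambda).$$

The function $\operatorname{sech}$ has a positive Fourier transform, so $\operatorname{sech}^3$ is a positive definite kernel. Cauchy–Schwarz for this kernel, applied to $\omega$ and $\delta_0$, gives $J^2\le\Phi$. Also $\Phi\le\omega(\mathbb R)^2$.

For two Ising spins, Pinsker's inequality and the $\chi^2$ bound read

$$\tfrac12\operatorname{Cov}^2\le I\le\frac{\operatorname{Cov}^2}{\operatorname{Var}_i\operatorname{Var}_j}.$$

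The noise makes each conditional variance at least $v$. Hence $J^2/2\le\bar I\le\omega(\mathbb R)^2/v^2$.

To bound $\omega(\mathbb R)$, raise the flip probability at site $i$ by $\delta$. This mixes the two laws $P(Y_i|U,\pm)$ with the uniform law, with weight $2\delta/(1-2p)$. These two laws have total variation distance $|\beta|$, so their Bhattacharyya overlap is at most $1-\beta^2/2$. By joint concavity, the overlap increases by at least $\delta\beta^2/(1-2p)$. Summing over $U$ with weight $G$, and then over $i$, gives $n\,\omega(\mathbb R)\le(1-2p)Z'$. This proves Eq. (9).

Since $Y_i$ is binary,

$$M=\mathbb E\operatorname{Var}(\eta|U)-\mathbb E\,\frac{\operatorname{Cov}(\eta,Y_i|U)^2}{\operatorname{Var}(Y_i|U)} .$$

The covariance and $\mathbb E[Y_i|U]$ are both proportional to $1-2p_i$, where $p_i$ is the flip probability at $i$. Differentiation gives

$$(1-2p)\,\partial_{p_i}M=4\,\mathbb E\,\frac{\operatorname{Cov}(\eta,Y_i|U)^2}{\operatorname{Var}(Y_i|U)^2}.$$

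Summing over $i$ proves Eq. (10). ∎

### B. Relation between the exponents

The automorphisms of the SSB–SWSSB tree act transitively on each half separately. Thus $\bar I$ equals the endpoint CMI studied in Ref. [2], which we denote by $\mathrm{CMI}(p;N)$.

**Theorem 3.** Fix $0<p_1\le0.1$ and $0.45\le p_2<1/2$. As $N\to\infty$,

$$\int_{p_1}^{p_2}\sqrt{\mathrm{CMI}(p;N)}\,dp=\Theta(1/N). \tag{11}$$

*Proof.* Integrating the upper bound in Eq. (9) gives $O(1/N)$. By Eqs. (9) and (10), the integral is at least a constant times $[M(p_2)-M(p_1)]/N$.

Decode each block by taking two majority votes and multiplying them. This maps an error probability $p$ to at most $6p^2$, so $M(p_1)\to0$.

Spin flips are a degraded form of erasure with survival probability $x=1-2p$. Under erasure, a parent is determined with probability $[1-(1-x)^3]^2\le9x^2$ and is otherwise uniform. At $p_2$ we have $x\le0.1$, so this recursion tends to zero and $M(p_2)\to1$. ∎

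Define the height and width of the peak by

$$H_N=\max_{p_1\le p\le p_2}\mathrm{CMI}(p;N),\qquad w_N=\int_{p_1}^{p_2}\sqrt{\mathrm{CMI}(p;N)/H_N}\,dp .$$

Equations (8) and (11) imply, with no scaling assumption,

$$H_N=\Theta\big((Nw_N)^{-2}\big),\qquad\Omega(N^{-2})\le H_N\le O(N^{-1}).$$

If $w_N=N^{-1/\nu+o(1)}$, it follows that $H_N=N^{-\alpha+o(1)}$ with

$$\alpha=2-2/\nu,\qquad\nu\ge2 .$$

These are the exponents of Chen's scaling form $N^{-\alpha}f((p-p_c)N^{1/\nu})$, provided the critical window dominates the maximum and the integral. His estimate $\nu\simeq3.9$ then gives $\alpha\simeq1.49$, in agreement with his fitted value $1.5$.

## IV. Trees with nearly the slowest possible decay

Equation (8) excludes $\alpha<1$ for every two-branch tree. The codes of Theorem 2 reach $\alpha=1$, but they use erasure and a different code at each size. Can one substitution rule, repeated at every level, come close under spin flips?

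**Theorem 4.** For every $\epsilon>0$ there are an integer $b$, a substitution rule from one spin to $b$ spins, and a number $p_c\in(0,1/2)$ with the following properties. Apply the rule for $h\ge1$ levels to each of two copies of a uniform sign $\eta$, and flip each of the $N=2b^h$ leaves with probability $p$.

(i) Any two leaves are independent, for every $p$.

(ii) As $h\to\infty$, $M\to0$ for $p<p_c$ and $M\to1$ for $p_c<p\le1/2$.

(iii) At $p=p_c$, $\ \Omega(N^{-1-\epsilon})\le\bar I\le O(N^{-1})$.

The rest of this section gives the proof. We take $b$ even and sufficiently large. Implicit constants in estimates for a single RG step are absolute.

### A. The substitution rule

Choose $u_0,\dots,u_b\in\mathbb F_2^{b/2}$. For uniform $z\in\mathbb F_2^{b/2}$, put $X_i=(-1)^{u_i\cdot z}$. The rule replaces a parent $s$ by $(X_1,\dots,X_b)$ conditioned on $X_0=s$.

For $0\le i\le b$, let $V_i=\{1,\dots,b\}\setminus\{i\}$ and $b_i=|V_i|$. We require, for all $i$ and $w$,

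$$\#\{z\ne0:\ X_j(z)=-1\text{ for exactly }w\text{ indices }j\in V_i\}\le b^3\,2^{b/2-b_i}\binom{b_i}{w}, \tag{12}$$

$$\#\Big\{V\subseteq V_i:\ |V|=w,\ \sum_{j\in V}u_j=u_i\Big\}\le b^3\,2^{-b/2}\binom{b_i}{w}. \tag{13}$$

For uniformly random $u_i$, each right side is at least $b^3$ times the expected count. There are at most $2(b+1)^2$ conditions, so a valid choice exists by the first-moment bound.

For $w\le b/20$, both right sides are below one, and the counts vanish. In particular, the children determine $z$, so the leaves form a two-branch state. Also, any three of the $u_i$ are linearly independent. Any two children are therefore independent and uniform given their parent. Leaves with different parents are likewise independent and uniform given those parents. This proves (i).

### B. RG flow

Let $W$ be a symmetric channel from a spin $X$ to an observation $Y$ in a finite set. Symmetric means that an involution of the outputs exchanges the two input values. For uniform $X$, put $m=\mathbb E[X|Y]$ and $q(W)=\mathbb Em^2$. Let $\mathcal RW$ be the symmetric channel from a parent to its $b$ children, each observed through $W$.

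If $W_0$ is the spin-flip channel and $W_h=\mathcal R^hW_0$, then $M=1-q(W_h)$ at depth $h$. Call $W$ *balanced* if $1/4\le q(W)\le3/4$. We need two facts about $\mathcal R$, proved in Appendices A and B.

**Lemma 2.** If $q(W)>3/4$, then $q(\mathcal R^hW)\to1$. If $q(W)<1/4$, then $q(\mathcal R^hW)\to0$.

**Lemma 3.** Observe the children through $W$, and let $\Gamma_i=\operatorname{Cov}(X_0,X_i|Y_{V_i})$. If both $W$ and $\mathcal RW$ are balanced, then

$$\frac1b\sum_{i=1}^b\mathbb E\,\Gamma_i^2\ge\frac{c_0}{\sqrt b\,\log^3b}$$

for an absolute constant $c_0>0$.

Each $q(W_h)$ is continuous and nonincreasing in $p\in[0,1/2]$. The values of $p$ at which it ever exceeds $3/4$ form a relatively open interval containing $0$. Those at which it ever falls below $1/4$ form a relatively open interval containing $1/2$. By Lemma 2, these intervals are disjoint. Their complement is a nonempty closed interval $\mathcal P\subset(0,1/2)$ on which every $W_h$ is balanced.

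### C. Conditional mutual information at the threshold

Let $J_h$ denote $J$ at depth $h$, so that $J_0=(1-2p)^2$. In a branch of depth $h+1$, consider a noisy leaf $y$ below child $i$. Let $U$ be the other leaves below that child. Put $m=\mathbb E[X_i|U]$ and $a=\mathbb E[X_i|Y_{V_i}]$.

By Bayes' rule, the joint law of $(U,Y_{V_i})$ has density $1+am$ with respect to the product of its marginals, and

$$\operatorname{Var}(X_i|U,Y_{V_i})=\frac{(1-a^2)(1-m^2)}{(1+am)^2}.$$

The pairs $(X_0,Y_{V_i})$ and $(y,U)$ are independent given the binary spin $X_i$. Therefore

$$\operatorname{Cov}(X_0,y|U,Y_{V_i})=\frac{\Gamma_i\,\operatorname{Cov}(X_i,y|U)}{(1+am)^2}.$$

Square this identity, take its expectation, use $(1+am)^{-3}\ge1/8$, and average over leaves. For $p\in\mathcal P$, Lemma 3 gives

$$J_{h+1}\ge\zeta J_h,\qquad\zeta=\frac{c_0}{8\sqrt b\,\log^3b}.$$

Since $b\zeta>1$, Eq. (10) shows that $M'\to\infty$ uniformly on $\mathcal P$. As $M$ is bounded, $\mathcal P$ is a single point $p_c$. This proves (ii).

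At $p_c$, Eq. (9) gives

$$\bar I\ge\tfrac12(1-2p_c)^4\,\zeta^{2h}.$$

For $b$ large enough, $\zeta^2\ge b^{-1-\epsilon}$. Together with Eq. (8), this proves (iii) and completes the proof of Theorem 4. ∎

## V. Conclusion and outlook

Reset noise ties the CMI of microscopic regions to that of macroscopic ones. When the latter is UV-finite, the pair-averaged two-point CMI decays at least as fast as the inverse volume, up to logarithms. Self-similar trees at their spin-flip thresholds come arbitrarily close to this exponent.

Several questions remain. First, we have not optimized the power of the logarithm in Eq. (2). Second, we have not proved that $\alpha$ and $\nu$ exist for the SSB–SWSSB tree; the sum rule determines either from the other. Third, our extremal examples are built from codes with nonlocal constraints. We do not know whether a decohered ground state of a local Hamiltonian can approach the same bound.

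## Appendix A: Decoding estimates and proof of Lemma 2

The estimates here adapt standard random-coding arguments, with weight-distribution conditions in the manner of Shulman and Feder [14].

Let $\pi$ be the law of $m$ for a uniform input. It is even. For input $+1$, the law of $m$ is $(1+m)\pi$, which has mean $q=q(W)$. Put $a_i=\mathbb E[X_i|Y_{V_i}]$, computed with a uniform prior on $z$.

By symmetry, the laws of $a_iX_i$ and $\Gamma_i^2$ do not depend on which $z$ is sent. Unless stated otherwise, we send $z=0$. The $m_j$ are then independent with law $(1+m)\pi$, and $q(\mathcal RW)=\mathbb Ea_0$. Define

$$\xi_j=\log(1+m_j),\qquad S_i=\sum_{j\in V_i}\xi_j,\qquad T=\frac b2\log2,\qquad\Delta=10\log b .$$

We claim that, for every $W$ and every $0\le i\le b$,

$$\mathbb E\big[(1-a_i)\mathbf 1\{S_i>T+\Delta\}\big]\le1/b, \tag{A1}$$

$$\mathbb E|a_i|\le\Pr(S_i\ge T-\Delta)+1/b. \tag{A2}$$

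The posterior weight of $z$ is proportional to $\phi_z=\prod_{j\in V_i}(1+m_jX_j(z))$, and $\phi_0=e^{S_i}$. Hence $1-a_i\le2e^{-S_i}\sum_{z\ne0}\phi_z$. By Eq. (12),

$$\mathbb E\sum_{z\ne0}\phi_z\le b^3\,2^{b/2-b_i}\sum_w\binom{b_i}{w}(1-q)^w(1+q)^{b_i-w}=b^3e^T .$$

This proves Eq. (A1).

For Eq. (A2), send a uniform $z$. The observations then have density $e^{-T}\sum_z\phi_z$ with respect to independent samples from $\pi$, so

$$\mathbb E|a_i|=\mathbb E_\pi\Big|e^{-T}\sum_zX_i(z)\phi_z\Big| .$$

The terms with $\phi_z\ge e^{T-\Delta}$ contribute at most $\Pr(S_i\ge T-\Delta)$. For the other terms, decompose

$$\psi=\phi_0\mathbf 1\{\phi_0<e^{T-\Delta}\}=\sum_{V\subseteq V_i}\psi_V ,$$

where $\psi_V$ is odd in $m_j$ for $j\in V$ and even in the remaining variables. The average over $z$ retains exactly those $\psi_V$ with $\sum_{j\in V}u_j=u_i$.

The $\psi_V$ are orthogonal under $\mathbb E_\pi$, and their norms depend only on $|V|$. By Eq. (13), the retained sum has squared norm at most $b^3e^{-T}\mathbb E_\pi\psi^2\le b^3e^{-\Delta}$. Cauchy–Schwarz proves Eq. (A2).

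We now prove Lemma 2. We have $\xi\le\log2$ and $\Pr(\xi<-u)\le e^{-u}$, so the first three absolute moments of $\xi$ are bounded uniformly in $W$. Its mean satisfies

$$\frac q2\le\mathbb E\xi=\sum_{r\ge1}\frac{\mathbb E_\pi m^{2r}}{2r(2r-1)}\le q\log2 . \tag{A3}$$

Suppose $q>3/4$. Then $\mathbb E\xi>3/8>T/b$. Chebyshev's inequality and Eq. (A1) give $1-q(\mathcal RW)=O(1/b)$. Similarly, if $q<1/4$, Eq. (A2) gives $q(\mathcal RW)=O(1/b)$.

Further steps are controlled by

$$1-q(\mathcal RW)\le2^b(1-q)^{b/40},\qquad q(\mathcal RW)\le2^bq^{b/40}. \tag{A4}$$

For the first inequality, $W$ has Bhattacharyya overlap $\mathbb E_\pi\sqrt{1-m^2}\le\sqrt{1-q}$, and the code has distance above $b/20$. The union bound gives decoding error at most $2^{b/2}(1-q)^{b/40}$. The mean squared error $1-q(\mathcal RW)$ is at most four times this.

For the second, $W$ is a degraded erasure channel with survival probability $\mathbb E_\pi|m|\le\sqrt q$. Under erasure, the parent remains uniform unless some set $V$ with $\sum_{j\in V}u_j=u_0$ survives. There are at most $2^b$ such sets, each of size above $b/20$.

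For large $b$, iterating Eq. (A4) from a value $O(1/b)$ gives convergence to zero. ∎

## Appendix B: Proof of Lemma 3

The idea, familiar from sharp-threshold theorems [15], is that a function which jumps across a thin window must be sensitive to its individual inputs. We keep the conventions of Appendix A and write $\varepsilon=(\log b)/\sqrt b$.

*Step 1: The posterior is nearly a step function.* For balanced $W$, Eq. (A3) gives $\mathbb E\xi\ge1/8$. Also,

$$\Pr(\xi\le0)\ge\tfrac12\,\mathbb E_\pi(1-|m|)\ge\tfrac12(1-\sqrt q)>\tfrac1{15}.$$

Thus $s^2=\operatorname{Var}\xi$ is bounded away from zero, and the Berry–Esseen theorem applies uniformly in $W$. It gives $\Pr(|S_i-T|\le\Delta)=O(\varepsilon)$. Combining Eqs. (A1) and (A2), we obtain

$$\mathbb E\big[|a_i|\,\mathbf 1\{S_i\le T+\Delta\}\big]=O(\varepsilon). \tag{B1}$$

Together with Eq. (A1), this implies

$$\mathbb E\big(a_0-\mathbf 1\{S_0>T\}\big)^2=O(\varepsilon). \tag{B2}$$

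Since $\mathcal RW$ is balanced, Eq. (B2) forces $1/5\le\Pr(S_0>T)\le4/5$. Berry–Esseen then gives $|T-b\,\mathbb E\xi|=O(\sqrt b)$.

*Step 2: Resampling a few children.* Let $L$ be any set of $\kappa=\lceil(c_1\log b)^2\rceil$ children, where $c_1$ is an absolute constant chosen below. Resample their observations independently, and mark the new values with primes. Consider the three independent events

$$\sum_{j\in L}\xi_j>\kappa\mathbb E\xi+s\sqrt\kappa,\qquad\sum_{j\in L}\xi'_j<\kappa\mathbb E\xi-s\sqrt\kappa,$$

$$\Big|\sum_{j\notin L}\xi_j+\kappa\mathbb E\xi-T\Big|<s\sqrt\kappa .$$

By Berry–Esseen, for large $b$ the first two have probability at least $1/10$ each. The third has probability $\Omega(\sqrt{\kappa/b})$, with a constant independent of $c_1$. Together they imply $S'_0<T<S_0$, which therefore has probability $\Omega(c_1\varepsilon)$.

Choose $c_1$ large compared with the constant in Eq. (B2). The triangle inequality in $L^2$ then gives $\mathbb E(a_0-a_0')^2\ge\varepsilon$.

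The Efron–Stein inequality [16] bounds the variance of a function of independent variables by the sum of its expected one-variable conditional variances. Apply it with the observations outside $L$ held fixed. Since $\mathbb E[X_0|Y_{V_i}]$ does not depend on observation $i$,

$$\varepsilon\le2\sum_{i\in L}\mathbb E\big(a_0-\mathbb E[X_0|Y_{V_i}]\big)^2 .$$

By symmetry, each summand is unchanged if a uniform $z$ is sent. It then equals the reduction in the mean squared error of $X_0$ due to observing $Y_i$. This is at most the reduction due to revealing $X_i$ itself, which is $\mathbb E[\Gamma_i^2/(1-a_i^2)]$, with $0/0=0$. Averaging over $L$ gives

$$\frac1b\sum_{i=1}^b\mathbb E\,\frac{\Gamma_i^2}{1-a_i^2}\ge\frac{\varepsilon}{2\kappa}. \tag{B3}$$

*Step 3: Removing the denominator.* The regression slope of $X_0$ on the binary spin $X_i$ has modulus at most one, so $|\Gamma_i|\le1-a_i^2$. For $0<\delta\le3/4$,

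$$\mathbb E\,\frac{\Gamma_i^2}{1-a_i^2}\le\frac{\mathbb E\Gamma_i^2}{\delta}+\mathbb E\big[(1-a_i^2)\mathbf 1\{1-a_i^2<\delta\}\big].$$

In the last term, the event $S_i>T+\Delta$ contributes at most $2/b$, by Eq. (A1). On its complement the integrand is at most $2\delta|a_i|$, which contributes $O(\delta\varepsilon)$, by Eq. (B1).

Take $\delta$ to be a sufficiently small constant times $1/\kappa$. For large $b$, the last term is then at most $\varepsilon/(4\kappa)$. Equation (B3) yields

$$\frac1b\sum_{i=1}^b\mathbb E\Gamma_i^2\ge\frac{\delta\varepsilon}{4\kappa}=\Omega\Big(\frac1{\sqrt b\,\log^3b}\Big).$$

This proves Lemma 3. ∎

## References

[1] S. Sang and T. H. Hsieh, *Stability of mixed-state quantum phases via finite Markov length*, Phys. Rev. Lett. **134**, 070403 (2025).

[2] Y.-H. Chen, *Renormalization group and long-range conditional mutual information in hierarchical models*, arXiv:2609.02141.

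[3] S. A. Yadavalli and I. Marvian, *Noisy quantum trees: infinite protection without correction* (2025); G. M. Sommers, D. A. Huse, and M. J. Gullans, *Dynamically generated concatenated codes and their phase diagrams* (2025).

[4] L. A. Lessa et al., *Strong-to-weak spontaneous symmetry breaking in mixed quantum states*, PRX Quantum **6**, 010344 (2025).

[5] A.-R. Negari, S. Sahu, J. Behrends, B. Béri, and T. H. Hsieh, *Critical non-equilibrium phases from noisy topological memories*, arXiv:2601.10792.

[6] Y.-H. Chen and T. Grover, *Markov length can diverge in systems whose universal physics is spatially Markovian*, arXiv:2610.11235.

[7] S. Wang, C. Liang, and Z.-C. Yang, *Universal scaling of conditional mutual information in classical stochastic dynamics*, arXiv:2610.36058.

[8] S. Kudekar and N. Macris, *Sharp bounds for optimal decoding of low density parity check codes*, arXiv:0807.3065.

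[9] G. Reeves and H. Pfister, *Understanding phase transitions via mutual information and MMSE*, arXiv:1907.02095.

[10] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, *The generalized area theorem and some of its consequences*, arXiv:cs/0511039.

[11] A. B. Harris, J. Phys. C **7**, 1671 (1974); J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

[12] K. M. R. Audenaert, J. Phys. A **40**, 8127 (2007).

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).

[14] N. Shulman and M. Feder, *Random coding techniques for nonrandom codes*, IEEE Trans. Inf. Theory **45**, 2101 (1999).

[15] M. Talagrand, Geom. Funct. Anal. **3**, 295 (1993); J.-P. Tillich and G. Zémor, Combin. Probab. Comput. **9**, 465 (2000).

[16] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981); J. M. Steele, Ann. Statist. **14**, 753 (1986).
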